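# A short proof of minimax adaptivity for Fisher tests in the functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hilgert, Mas and Verzelen showed that Fisher tests built on empirical principal components detect a nonzero slope in the functional linear model at the optimal adaptive rate. We give a short and elementary proof of their size and power theorems. The argument takes place in the sample space $\mathbb R^n$ and estimates no individual eigenvalue or eigenfunction. One trace inequality replaces the resolvent calculus of the original proof, and one Taylor expansion replaces its multivariate Berry–Esseen theorems. As a by-product, the eighth moment assumption is removed and the size bounds become uniform in the nominal level.

*AMS subject classifications:* Primary 62J05; secondary 62G10.

*Keywords:* functional linear regression, principal component analysis, adaptive testing, Gram matrix, leverage.

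## 1. Introduction

Let a real response $Y$ depend on a centered random element $X$ of an infinite dimensional separable Hilbert space $\mathcal H$ through
$$Y=\langle X,\theta\rangle+\epsilon .$$
The noise $\epsilon$ is centered, independent of $X$, and has unknown variance $\sigma^2>0$. From $n$ independent copies $(X_i,Y_i)$, one wishes to test
$$H_0:\ \theta=0\qquad\text{against}\qquad H_1:\ \theta\neq0 .$$

Cardot et al. [7] proposed a test based on the first $k$ empirical principal components. Hilgert, Mas and Verzelen [9] removed the need to choose $k$ by aggregating Fisher tests over a dyadic grid, as Baraud, Huet and Laurent [1] had done for fixed designs. Their main result is a nonasymptotic bound on the power of this procedure [9, Theorem 6.1], together with a bound on its size [9, Theorem 5.3]. Minimax adaptivity over ellipsoids follows. A different adaptive test was later studied by Lei [14].

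The difficulty is that the response is projected onto a random space. In [9] it is resolved by comparing the truncated inverse square roots of the empirical and true covariance operators. Each of the first $k$ empirical eigenvalues is confined to its own contour, and each eigenprojection is expanded by Cauchy integrals. Two Berry–Esseen bounds of Bentkus [3] then give the law of the statistic. We are not aware of another proof of these theorems. Later perturbation bounds for principal components [11, 12, 17] avoid contour integrals, but the tests can be analyzed without such results.

Our objective is a direct proof, in three steps.

1. The random projection maximizes a trace against the Gram matrix of the data. Comparing it with a single competitor, the projection onto the true scores, shows that the two are close.
2. It therefore has small diagonal entries, and it retains a fixed fraction of the signal.
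3. Given the design, small diagonal entries allow us to replace the noise by Gaussian noise. What remains is a computation with $\chi^2$ variables.

The ingredients have precedents. Step 1 is a $\sin\Theta$ inequality in the tradition of Davis and Kahan [8], and it is close to the one-sided bound of Cai and Zhang [5, Proposition 1]. Deriving such inequalities from the optimality of PCA is an established idea [16, 17, 18]. The splitting of the Gram matrix into a head and a tail is used in [2, 11]. Our weighted covariance error is a variant of those in [6] and [9, Lemma 10.2]. The role of the diagonal entries, or leverages, goes back to Box and Watson [4] and Huber [10]; see [19] for a recent study of the $F$-test. Step 3 uses Lindeberg's method [15], and the final Gaussian computation follows [1]. Our contribution is to show that these elementary tools suffice for the theorems of [9].

Section 2 sets the notation. Sections 3 to 5 define the tests and state the results, which are discussed in Section 6. Section 7 contains the main proofs. The lemmas on the random projection are proved in Section 8, and the Gaussian approximation in the Appendix.

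## 2. Preliminaries

### 2.1. Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ both in $\mathcal H$ and in Euclidean spaces, whose canonical basis is $(e_i)$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_\infty$ and $\|\cdot\|_{HS}$. The symbol $\preceq$ denotes the order on symmetric matrices. All projections are orthogonal, and $P^\perp=I-P$.

Throughout, $n\ge n_0$ for a sufficiently large numerical constant $n_0$. Constants written $C$, and those implicit in $O(\cdot)$, depend only on the numbers $\kappa$ and $\gamma$ introduced in Section 3.2.

### 2.2. Karhunen–Loève expansion and functional PCA

Assume that $\mathbb E\|X\|^2<\infty$. The covariance operator $\Gamma=\mathbb E[X\otimes X]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $V_j$, and
$$X=\sum_{j\ge1}\sqrt{\lambda_j}\,\eta^{(j)}V_j .$$
The scores $\eta^{(j)}$ are centered and uncorrelated, with unit variance. They need not be independent. We set $\Gamma_k=\sum_{j\le k}\lambda_jV_j\otimes V_j$. The empirical covariance operator $\widehat\Gamma_n=n^{-1}\sum_iX_i\otimes X_i$ has eigenfunctions $\widehat V_j$, ordered by decreasing eigenvalue.

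## 3. Parametric test

### 3.1. Definition

Write $\mathbf X=(X_i)_{i\le n}$ and $\mathbf Y=(Y_i)_{i\le n}$. For $1\le k\le n/2$, let $\hat k=k\wedge\operatorname{Rank}(\widehat\Gamma_n)$. Let $P_k$ be the projection in $\mathbb R^n$ onto the span of the vectors $(\langle X_i,\widehat V_j\rangle)_{i\le n}$, $j\le\hat k$.

**Definition 3.1** ([9]). For $\alpha\in(0,1)$, set
$$\phi_k=\frac{\|P_k\mathbf Y\|^2}{\|\mathbf Y-P_k\mathbf Y\|^2/(n-\hat k)},\qquad T_{\alpha,k}=\phi_k-\hat k\,\bar{\mathcal F}^{-1}_{\hat k,n-\hat k}(\alpha),$$
where $\bar{\mathcal F}^{-1}_{p,q}(\alpha)$ is the upper $\alpha$-quantile of the Fisher law with $(p,q)$ degrees of freedom. The parametric test rejects $H_0$ if $T_{\alpha,k}>0$.

### 3.2. Size

The following assumptions are those of [9].

**B.1** For some $\kappa\ge3$, $\ \sup_j\mathbb E[(\eta^{(j)})^4]\le\kappa$ and $\mathbb E[\epsilon^4]\le\kappa\sigma^4$.

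**B.2** $\Gamma$ is injective and, for some $\gamma>0$, the sequence $j\lambda_j(\log j\vee1)^{1+\gamma}$ decreases.

**B.3** $k\le n^{1/4}/\log^4n$.

**Theorem 3.2** (Size of $T_{\alpha,k}$). *Under B.1–3, for every $\alpha\in(0,1)$,*
$$\big|\mathbb P_0(T_{\alpha,k}>0)-\alpha\big|\le\frac{C}{\log^2n}.$$

### 3.3. Power

**Theorem 3.3** (Power of $T_{\alpha,k}$). *Assume B.1–3. There is a constant $C_0=C_0(\kappa,\gamma)$ with the following property. Let $\alpha,\beta\in(0,1)$ satisfy $\alpha\ge e^{-\sqrt n}$ and $\beta\ge C_0/\log n$, and put $L=\log\frac1{\alpha\beta}$. Then $\mathbb P_\theta(T_{\alpha,k}>0)\ge1-\beta$ whenever*
$$\|\Gamma^{1/2}\theta\|^2\ge2\|(\Gamma^{1/2}-\Gamma_k^{1/2})\theta\|^2+500\,\frac{\sigma^2}{n}\big(\sqrt{kL}+L\big).\tag{1}$$

## 4. A multiple testing procedure

### 4.1. Definition

Let $\mathcal K_n=\{1,2,4,\dots,\bar k_n\}$, where $\bar k_n$ is a power of two.

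**Definition 4.1** ([9]). The adaptive test rejects $H_0$ if
$$T^{(1)}_\alpha=\max\big\{T_{\alpha/|\mathcal K_n|,\,k}:\ k\in\mathcal K_n,\ k\le\operatorname{Rank}(\widehat\Gamma_n)\big\}>0 .$$

### 4.2. Size

**B′.3** $\bar k_n\le n^{1/4}/\log^4n$.

**Theorem 4.2** (Size of $T^{(1)}_\alpha$). *Under B.1, B.2 and B′.3, for every $\alpha\in(0,1)$,*
$$\mathbb P_0(T^{(1)}_\alpha>0)\le\alpha+\frac C{\log n}.$$

## 5. Power and adaptation of $T^{(1)}_\alpha$

We come to the main theorem.

**Theorem 5.1** (Power of $T^{(1)}_\alpha$). *Assume B.1, B.2 and B′.3. There is a constant $C_0=C_0(\kappa,\gamma)$ with the following property. Let $\alpha,\beta\in(0,1)$ satisfy $\alpha\ge e^{-\sqrt n}$ and $\beta\ge C_0/\log n$, and put $L=\log\frac{\log n}{\alpha\beta}$. Then $\mathbb P_\theta(T^{(1)}_\alpha>0)\ge1-\beta$ whenever*
$$\|\Gamma^{1/2}\theta\|^2\ge\min_{k\in\mathcal K_n}\Big[2\|(\Gamma^{1/2}-\Gamma_k^{1/2})\theta\|^2+500\,\frac{\sigma^2}{n}\big(\sqrt{kL}+L\big)\Big].\tag{2}$$

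For a positive nonincreasing sequence $(a_j)$ and $R>0$, define
$$\mathcal E_a(R)=\Big\{\theta:\sum_j\frac{\langle\theta,V_j\rangle^2}{a_j^2}\le R^2\sigma^2\Big\},\qquad\rho^2_{a,R,n}=\sup_{k\ge1}\Big[\frac{\sqrt k}n\wedge R^2a_k^2\lambda_k\Big].$$
Let $k^*$ be the least $k$ such that $R^2a_k^2\lambda_k\le\sqrt k/n$.

**Corollary 5.2** (Power over ellipsoids). *In the setting of Theorem 5.1, suppose that $\log\log n\le k^*\le\bar k_n$. Then $T^{(1)}_\alpha$ has power at least $1-\beta$ at every $\theta\in\mathcal E_a(R)$ with*
$$\|\Gamma^{1/2}\theta\|^2/\sigma^2\ge C(\alpha,\beta)\sqrt{\log\log n}\ \rho^2_{a,R,n}.$$

Indeed, take $k\in\mathcal K_n\cap[k^*,2k^*)$ in (2). The bias $\sum_{j>k}\lambda_j\langle\theta,V_j\rangle^2$ is at most $\sigma^2R^2a_{k+1}^2\lambda_{k+1}\le\sigma^2\sqrt{k^*}/n$. The second term is at most $C(\alpha,\beta)\sigma^2\sqrt{k^*\log\log n}/n$. Finally, $\rho_{a,R,n}^2\ge\sqrt{k^*-1}/n$ by minimality of $k^*$.

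**Remark 5.1.** The minimax lower bounds with which this rate is compared are Propositions 4.4 and 6.3 of [9]. They are short reductions to Gaussian linear regression, and we neither use nor reprove them.

## 6. Discussion

Theorems 3.2, 3.3, 4.2 and 5.1 contain Theorems 3.4, 4.1, 5.3 and 6.1 of [9], respectively. The power bounds there also assume that $\sup_j\mathbb E[(\eta^{(j)})^8]<\infty$, and the constants in the size bounds there depend on $\alpha$.

The second procedure of [9] replaces $\alpha/|\mathcal K_n|$ by the conditional $\alpha$-quantile of the smallest $p$-value under Gaussian noise. By the union bound, this quantile is at least $\alpha/|\mathcal K_n|$. That procedure thus rejects whenever $T^{(1)}_\alpha$ does, and Theorem 5.1 applies to it.

The proof is short because $\phi_k$ depends on the principal components only through one subspace of $\mathbb R^n$. Rotations inside this subspace do not affect the statistic, so the gaps among $\lambda_1,\dots,\lambda_k$ play no role.

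## 7. Main proofs

### 7.1. Additional notations

Since $\phi_k$ is invariant under rescaling of $\mathbf Y$, we take $\sigma=1$. Fix $k$ satisfying B.3, and write
$$P=P_k,\qquad f=(\langle X_i,\theta\rangle)_{i\le n},\qquad s=\|\Gamma^{1/2}\theta\|,\qquad s_k=\|\Gamma_k^{1/2}\theta\| .$$
Then $\mathbf Y=f+\boldsymbol\epsilon$, $\mathbb E\|f\|^2=ns^2$ and $\|(\Gamma^{1/2}-\Gamma_k^{1/2})\theta\|^2=s^2-s_k^2$. The denominator of $\phi_k$ is denoted by $\hat\sigma^2$. For a standard Gaussian vector $N$ in $\mathbb R^k$ and $m\ge0$, put
$$F_m(r)=\mathbb P(\|me_1+N\|\le r).$$

We use two standard facts on $\chi^2$ laws. First, $\|me_1+N\|^2$ is a Poisson mixture of the laws $\chi^2_{k+2j}$, $j\ge0$. In particular, $F_m\le F_0$. Second, by [13, Lemma 1], for $x>0$,
$$\mathbb P(\chi^2_p\ge p+2\sqrt{px}+2x)\le e^{-x},\qquad\mathbb P(\chi^2_p\le p-2\sqrt{px})\le e^{-x}.\tag{3}$$

### 7.2. Proof of the type I error bounds

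The numerator of $\phi_k$ is handled by two lemmas, proved in Section 8 and in the Appendix.

**Lemma 7.1** (Leverages). *There is an event $\Omega$, determined by $\mathbf X$, on which $\hat k=k$, and such that*
$$\mathbb P(\Omega^c)\le\frac C{\log^8n},\qquad\mathbb E\Big[\mathbf 1_\Omega\sum_{i=1}^n\|Pe_i\|^3\Big]\le\frac C{\log^8n}.$$

**Lemma 7.2** (Gaussian approximation). *Each $F_m$ is $2$-Lipschitz. For any deterministic projection $\Pi$ of rank $k$ and any $v\in\mathbb R^n$,*
$$\sup_{r\ge0}\big|\mathbb P(\|\Pi(v+\boldsymbol\epsilon)\|\le r)-F_{\|\Pi v\|}(r)\big|\le C\Big(\sum_{i=1}^n\|\Pi e_i\|^3\Big)^{1/4}.$$

Apply Lemma 7.2 conditionally on $\mathbf X$, and integrate over $\Omega$. By Jensen's inequality and Lemma 7.1, uniformly in $\theta$ and $r$,
$$\mathbb P_\theta(\|P\mathbf Y\|\le r)=\mathbb E\big[F_{\|Pf\|}(r)\big]+O(\log^{-2}n).\tag{4}$$

For the denominator, expand
$$(n-\hat k)(\hat\sigma^2-1)=(\|\boldsymbol\epsilon\|^2-n)+2\langle f,\boldsymbol\epsilon\rangle+\|f\|^2-\|P\mathbf Y\|^2+\hat k .$$
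The five terms have expected absolute values at most $\sqrt{\kappa n}$, $2\sqrt n\,s$, $ns^2$, $ns^2+k$ and $k$. Since $2\sqrt n\,s\le1+ns^2$, we get $\mathbb E|\hat\sigma^2-1|\le C(n^{-1/2}+s^2)$. By Markov's inequality, for every $\theta$,
$$\mathbb P_\theta\big(|\hat\sigma^2-1|>(n^{-1/2}+s^2)\log^2n\big)\le C\log^{-2}n.\tag{5}$$

*Proof of Theorems 3.2 and 4.2.* Let $\theta=0$ and $\tau=2n^{-1/2}\log^2n\le1/2$. By (5), $|\hat\sigma-1|\le\tau$ outside an event of probability $O(\log^{-2}n)$. Hence (4) gives
$$F_0(r-r\tau)-C\log^{-2}n\le\mathbb P_0(\phi_k\le r^2)\le F_0(r+r\tau)+C\log^{-2}n.\tag{6}$$
If $r\le n^{1/4}$, the Lipschitz property bounds $F_0(r+r\tau)-F_0(r-r\tau)$ by $4n^{1/4}\tau$. If $r>n^{1/4}$, this difference is at most $\mathbb P(\|N\|>r/2)\le4k/\sqrt n$. Therefore
$$\sup_{r\ge0}|\mathbb P_0(\phi_k\le r^2)-F_0(r)|\le C\log^{-2}n .$$

This bound applies in particular to Gaussian noise. In that case, conditionally on $\mathbf X$ and on the event $\Omega$, the ratio $\phi_k/k$ has exactly the Fisher law with $(k,n-k)$ degrees of freedom. By the triangle inequality, for any noise satisfying B.1, the distribution function of $\phi_k/k$ is uniformly within $C\log^{-2}n$ of the Fisher one. As $\hat k=k$ on $\Omega$, Theorem 3.2 follows.

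For Theorem 4.2, apply Theorem 3.2 at level $\alpha/|\mathcal K_n|$ and sum over $\mathcal K_n$, using $|\mathcal K_n|\le\log n$. ∎

### 7.3. Proof of the type II error bounds

One more property of $P$ is needed. It is proved in Section 8.

**Lemma 7.3** (Retained signal). *If $s_k^2\ge s^2/2>0$, then $\|Pf\|^2\ge ns^2/4$ with probability at least $1-C/\log n$.*

*Proof of Theorem 5.1.* Let $k$ attain the minimum in (2). Put
$$a=\frac\alpha{|\mathcal K_n|},\qquad x=\log\frac4{a\beta},\qquad\Lambda=\sqrt{kx}+x,\qquad t=k\bar{\mathcal F}^{-1}_{k,n-k}(a).$$
Taking $C_0\ge1$, we have $1\le x\le2\sqrt n$. Also $x\le3L$, so that (2) implies
$$s_k^2\ge s^2/2\qquad\text{and}\qquad ns^2>160\Lambda.\tag{7}$$
On $\Omega$, the test rejects as soon as $\|P\mathbf Y\|^2>t\hat\sigma^2$. We compare both sides with
$$r^2=k+6\Lambda+ns^2/16 .$$

*The threshold.* Apply (3) to the numerator and the denominator of a Fisher variable. Since $2e^{-x}\le a$ and $3\sqrt{x/n}\le1/2$,
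$$t\le\frac{k+2\Lambda}{1-3\sqrt{x/n}}\le k+6k\sqrt{x/n}+4\Lambda\le k+5\Lambda .$$
In particular, $t\le6\sqrt k\,\Lambda$ and $t\le21\sqrt n$. For $n\ge n_0$, it follows that $tn^{-1/2}\log^2n\le\Lambda$ and $t\log^2n\le n/16$. By (5),
$$\mathbb P_\theta(t\hat\sigma^2>r^2)\le C\log^{-2}n .$$

*The numerator.* By (3) and the Gaussian tail bound, with probability at least $1-2e^{-x}\ge1-\beta/2$,
$$\|me_1+N\|^2=m^2+2mN_1+\|N\|^2\ge m^2-2m\sqrt{2x}+k-2\sqrt{kx}\ge k+\frac{m^2}2-4\Lambda .$$
If $m^2\ge ns^2/4$, the right-hand side exceeds $r^2$ by (7), so that $F_m(r)\le\beta/2$. Lemma 7.3 and (4) now give
$$\mathbb P_\theta(\|P\mathbf Y\|\le r)\le\beta/2+C/\log n .$$

Adding these two probabilities and $\mathbb P(\Omega^c)$, we bound the type II error by $\beta/2+C/\log n$. This is at most $\beta$ when $C_0\ge2C$. ∎

*Proof of Theorem 3.3.* The same argument with $a=\alpha$ gives the result whenever (7) holds. If $\alpha\beta\le1/2$, then $x\le3L$, and (7) follows from (1). This covers the usual range $\alpha+\beta<1$.

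It remains to treat the degenerate case where $\alpha\beta>1/2$ and $ns^2\le160\Lambda$. Then $x\le\log8$, so $s^2\le n^{-1/2}$. Since $F_m\le F_0$, the upper bound in (6) also holds under $\mathbb P_\theta$. The power is therefore at least $\alpha-C\log^{-2}n$. For $C_0$ large, this is at least $\alpha-\beta/4$, which exceeds $1-\beta$ because $\alpha+\beta>\sqrt2$. ∎

## 8. Arguments based on the Gram matrix

### 8.1. A trace inequality

Let $z_j=n^{-1/2}(\eta^{(j)}_i)_{i\le n}\in\mathbb R^n$, and let $Z$ be the matrix with columns $z_1,\dots,z_k$. Denote by $Q$ the projection onto their span. Define
$$w_j=1\wedge\frac{\lambda_j}{\lambda_k},\qquad D^2=\sum_{j,l\ge1}w_jw_l\big(\langle z_j,z_l\rangle-\delta_{jl}\big)^2 .$$
Assumption B.2 enters only through the two bounds
$$w_{k+1}\le\frac k{k+1},\qquad\sum_{j\ge1}w_j\le k+\sum_{j>k}\frac{k(\log k\vee1)^{1+\gamma}}{j(\log j\vee1)^{1+\gamma}}\le Ck(\log k\vee1),\tag{8}$$
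where the last step is a comparison with an integral.

**Lemma 8.1.** *If $8kD\le1$, then $P$ and $Q$ have rank $k$, $\ Q\preceq2ZZ^\top$, and*
$$d:=\|PQ^\perp\|_{HS}=\|P^\perp Q\|_{HS}\le8kD .$$

*Proof.* Define $S:\mathcal H\to\mathbb R^n$ by $Sh=n^{-1/2}(\langle X_i,h\rangle)_{i\le n}$. Then $S^*S=\widehat\Gamma_n$. Hence the vectors $S\widehat V_j$, $j\le\hat k$, which span the range of $P$, are leading eigenvectors of the Gram matrix $SS^*$. Since $SV_j=\sqrt{\lambda_j}z_j$,
$$\frac{SS^*}{\lambda_k}=A+B,\qquad A=\sum_{j\le k}\frac{\lambda_j}{\lambda_k}z_jz_j^\top,\qquad B=\sum_{j>k}w_jz_jz_j^\top .$$
Each block of the sum defining $D^2$ gives one estimate.

* The block $j,l\le k$ gives $\|Z^\top Z-I\|_\infty\le D$. So $Q$ has rank $k$, and $A\succeq ZZ^\top\succeq(1-D)Q\succeq Q/2$. In particular, $\hat k=k$.
* The two mixed blocks give $\operatorname{tr}(QB)\le2\operatorname{tr}(ZZ^\top B)=2\sum_{j\le k<l}w_l\langle z_j,z_l\rangle^2\le D^2$.
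* The block $j,l>k$ gives $\|B\|_\infty\le w_{k+1}+D$. Indeed, $B$ has the same norm as the matrix $(\sqrt{w_jw_l}\langle z_j,z_l\rangle)_{j,l>k}$, which is within $D$ of $\operatorname{diag}(w_j)_{j>k}$.

As $P$ and $Q$ have rank $k$, both norms in the statement have square $k-\operatorname{tr}(PQ)$.

Among projections of rank $k$, a projection onto $k$ leading eigenvectors maximizes the trace against a symmetric matrix (Ky Fan's maximum principle). Thus $\operatorname{tr}(P(A+B))\ge\operatorname{tr}(Q(A+B))\ge\operatorname{tr}A$, and so
$$\operatorname{tr}(PB)\ge\operatorname{tr}(P^\perp A)\ge(1-D)d^2 .$$
On the other hand, writing $P=PQ+PQ^\perp$,
$$\sqrt{\operatorname{tr}(PB)}=\|PB^{1/2}\|_{HS}\le\|QB^{1/2}\|_{HS}+d\,\|B\|_\infty^{1/2}\le D+d\sqrt{w_{k+1}+D}.$$
Together, these inequalities give
$$d\big(\sqrt{1-D}-\sqrt{w_{k+1}+D}\big)\le D .$$
By (8), the first radicand exceeds the second by at least $\frac1{k+1}-2D\ge\frac1{4k}$. Both lie in $[0,1]$, so their square roots differ by at least $\frac1{8k}$. ∎

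### 8.2. Proofs of Lemmas 7.1 and 7.3

Put $\xi^2=\sum_{j\le k}(\eta^{(j)})^2$. By B.1, $\mathbb E\xi^4\le\kappa k^2$.

*Proof of Lemma 7.1.* Take $\Omega=\{8kD\le\log^{-3}n\}$. By Lemma 8.1, $\hat k=k$ and $d\le\log^{-3}n$ on $\Omega$.

Each $\langle z_j,z_l\rangle$ is an average of $n$ independent variables with mean $\delta_{jl}$ and variance at most $\kappa$. By (8),
$$\mathbb ED^2\le\frac\kappa n\Big(\sum_jw_j\Big)^2\le\frac{Ck^2\log^2n}n .$$
Markov's inequality and B.3 give $\mathbb P(\Omega^c)\le Ck^4\log^8(n)/n\le C\log^{-8}n$.

Next, $\|Pe_i\|\le\|Qe_i\|+\|PQ^\perp e_i\|$. On $\Omega$, Lemma 8.1 gives $\|Qe_i\|^2\le2\xi_i^2/n$ and $\sum_i\|PQ^\perp e_i\|^3\le d^3$. Hence
$$\mathbb E\Big[\mathbf 1_\Omega\sum_i\|Pe_i\|^3\Big]\le C\frac{k^{3/2}}{\sqrt n}+\frac4{\log^9n}\le\frac C{\log^8n}.\qquad∎$$

*Proof of Lemma 7.3.* We exhibit a vector in the range of $Q$ that is well correlated with $f$. Let $b\in\mathbb R^k$ be the unit vector with coordinates $b_j=\sqrt{\lambda_j}\langle\theta,V_j\rangle/s_k$, and set
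$$u=Zb,\qquad U=\sum_{j\le k}b_j\eta^{(j)},\qquad W=\langle X,\theta\rangle .$$
Then $\langle u,f\rangle/\sqrt n$ is the average of $n$ independent copies of $UW$. Moreover, $\mathbb E[UW]=s_k$, $\mathbb EW^2=s^2$ and $\mathbb EU^4\le\mathbb E\xi^4\le\kappa k^2$.

Split $UW$ according to whether $|U|\le M:=n^{3/8}$. The first part has variance at most $M^2s^2$. The second has absolute mean at most $\mathbb E[U^2|W|]/M\le\sqrt\kappa\,ks/M$. Therefore
$$\mathbb E\Big|\frac{\langle u,f\rangle}{\sqrt n}-s_k\Big|\le\frac{Ms}{\sqrt n}+\frac{2\sqrt\kappa\,ks}M\le Csn^{-1/8}.$$
Now $s_k\ge0.7s$. By Markov's inequality, with probability at least $1-C/\log n$, the event $\Omega$ holds together with
$$\langle u,f\rangle\ge0.6\sqrt n\,s\qquad\text{and}\qquad\|f\|^2\le ns^2\log n .$$
In that case $\|u\|\le\sqrt{1+D}\le1.1$. Since $Qu=u$,
$$0.6\sqrt n\,s\le\langle u,Pf\rangle+\langle P^\perp Qu,f\rangle\le1.1\big(\|Pf\|+d\|f\|\big)\le1.1\big(\|Pf\|+\sqrt n\,s\log^{-5/2}n\big).$$
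For $n\ge n_0$, this yields $\|Pf\|\ge\sqrt n\,s/2$. ∎

## Appendix: Proof of Lemma 7.2

*The Lipschitz bound.* By the mixture representation, it suffices to bound the density $q(r)\propto r^{p-1}e^{-r^2/2}$ of $(\chi_p^2)^{1/2}$ for each $p\ge1$. Its mode is $r_0=\sqrt{p-1}$, where $(\log q)'$ vanishes, and $(\log q)''\ge-2$ on $(r_0,\infty)$. Hence $1\ge q(r_0)\int_0^\infty e^{-y^2}dy$, which gives $q\le2$.

*Replacement of the noise.* Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $r\ge h>0$, let
$$\Psi(y)=\psi\big((\|y\|-r)/h\big),\qquad y\in\mathbb R^n .$$
This function is constant on $\{\|y\|\le h\}$. Outside that ball, the first three derivatives of the norm along a unit direction are bounded by $1$, $1/h$ and $3/h^2$. So the third derivative of $\Psi$ along any unit direction is bounded by $Ch^{-3}$, whatever the dimension.

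Write $\Pi(v+\boldsymbol\epsilon)=\Pi v+\sum_i\epsilon_i\Pi e_i$, and replace the $\epsilon_i$ one at a time by independent standard Gaussian variables $g_i$. At step $i$, expand $\Psi$ to second order in the direction $\Pi e_i$, around the sum of the other terms. The first two moments of $\epsilon_i$ and $g_i$ agree, so only the remainders contribute. Their expectations are at most $Ch^{-3}\|\Pi e_i\|^3$ by B.1. With $\ell=\sum_i\|\Pi e_i\|^3$, we obtain
$$\big|\mathbb E\Psi(\Pi(v+\boldsymbol\epsilon))-\mathbb E\Psi(\Pi(v+g))\big|\le\delta:=C\ell h^{-3}.$$

Let $G$ be the distribution function of $\|\Pi(v+\boldsymbol\epsilon)\|$. That of $\|\Pi(v+g)\|$ is $F=F_{\|\Pi v\|}$. Since $\Psi$ lies between the indicators of the balls of radii $r$ and $r+h$,
$$G(r)\le F(r+h)+\delta,\qquad F(r)\le G(r+h)+\delta\qquad(r\ge h).$$
Thus $G(r)\le F(r+2h)+\delta$ for all $r\ge0$, and $G(r)\ge F(r-h)-\delta$ for $r\ge2h$. As $F$ is $2$-Lipschitz and $F(0)=0$, it follows that $\sup_r|G(r)-F(r)|\le4h+C\ell h^{-3}$. The choice $h=\ell^{1/4}$ completes the proof. ∎
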